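# The Kesten–Stigum Threshold for Labeled Graph Clustering with Arbitrary Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for recovering overlapping clusters from pairwise observations typically require random memberships, pure nodes, or strongly informative observations. We find the sharp threshold when the overlaps are arbitrary. Pairs that share a cluster draw a label from $\mu$, and all other pairs draw from $\nu$. We assume a bounded likelihood ratio, and that each node shares a cluster with at most $n/\mathrm{polylog}(n)$ nodes. A polynomial-time algorithm, built from projected gradient descent and spectral filtering, then recovers almost all pairs in every cluster whose size $K$ satisfies $K^2\chi^2(\mu\|\nu)\ge(1+\epsilon)n$. It needs no condition on rank or eigengaps. At the same threshold, every separated cluster is recovered exactly, in polynomial time for moderate overlap and in quasi-polynomial time in general. For polynomially weak labels, we prove that the constant 1 is optimal among estimators of low coordinate degree.

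## 1 Introduction

Labeled graph clustering starts from $n$ nodes and one noisy label for each pair of nodes. A label may be an edge indicator, a weight, a missing-value symbol or a time series. In the model of Lim et al. (2014), it is drawn from $\mu$ if the two nodes share a cluster and from $\nu$ otherwise. The task is to find the clusters.

For disjoint clusters of size at least $K$, a semidefinite program succeeds when
$$\int\frac{(\mu-\nu)^2}{\mu+\nu}\ \ge\ c\,\frac{n\log n}{K^2}.\tag{1}$$
Lim and Calvez (2018) showed that a well-initialized projected gradient descent succeeds under the same condition. They closed by asking about overlapping clusters, for which they knew of no convex approach with guarantees.

Overlap removes the structure on which these analyses rely. The cluster matrix can have full rank, and the indicator of a cluster can be far from every eigenvector. A cluster can also sit partly inside others that carry a much stronger signal. One would expect the worst overlap pattern to be harder than a partition into equal clusters.

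We show that, provided most pairs at each node share no cluster, the two have the same threshold, including the constant. It is the Kesten–Stigum threshold
$$K^2\chi^2=n,\qquad \chi^2:=\int\frac{(\mu-\nu)^2}{\nu}.\tag{2}$$
For a binary graph with edge probabilities $p>q$, this reads $K(p-q)=\sqrt{nq(1-q)}$. Above (2), we recover almost all pairs of every cluster in polynomial time, whatever the other clusters are. Separated clusters are then recovered exactly. Below (2), we prove a matching low-degree lower bound for general labels.

The difficulty is that the two natural tools fail in different ways. Fitting a bounded matrix to the data in operator norm loses a constant factor. A spectral filter has the right constant, but its output is unbounded. It may concentrate on a vanishing fraction of a cluster's pairs and miss most of its nodes. We merge the fragments found by the filter with a convex program. We then grow the merged set to the whole cluster with a second, rectangular filter.

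Section 1.1 reviews earlier work, and Section 2 gives the model and the algorithm. Section 3 states and proves the results. Section 4 discusses what remains open.

### 1.1 Related Works

Decelle et al. (2011) predicted the Kesten–Stigum threshold for block models, and Heimlicher et al. (2012) did so for labeled graphs. Weak recovery at this threshold is known for low-rank models (Abbe and Sandon, 2018; Stephan and Massoulié, 2022). Chin et al. (2025) prove weak recovery for a growing number of equal disjoint clusters, together with low-degree hardness. For exact recovery of many disjoint clusters of arbitrary sizes, the guarantees of Lim et al. (2017) and Zurek and Chen (2024) exceed (2) by a factor of order $\log n$.

For overlapping clusters with random memberships, Anandkumar et al. (2014) come within logarithmic factors of the threshold. Hopkins and Steurer (2017) reach it for weak recovery with few clusters. Göbel et al. (2025) exactly recover random overlapping cliques of size $\gg\sqrt{n\log n}$, in a dense regime that we do not cover. Kaufmann et al. (2016) assume pure nodes and an eigenvalue bound. The closest works on worst-case overlap are by Arora et al. (2012) and Balcan et al. (2013), whose main guarantees require strong individual observations. Our separation condition and the sampling in Algorithm 2 follow Arora et al. We know of no earlier sharp threshold for worst-case overlap.

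Several tools are borrowed. Replacing a sparse object by a bounded one is the idea of dense model theorems (Reingold et al., 2008). Our first filter inverts the spiked-matrix transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011; Noiry, 2021). The second uses the Gram matrix of a lopsided block, as in Florescu and Perkins (2016). Lemma 1 is a form of graph cloning (Brennan et al., 2018). The lower bound uses the framework of Schramm and Wein (2022), the certificate method of Sohn and Wein (2025), and coordinate degree as in Kunisky (2024).

## 2 Problem Setup and Algorithm

The clusters are arbitrary sets $C_1,\dots,C_r$ covering $[n]$, with $r\le n^2$. Two nodes are *related* if they share a cluster. The cluster matrix $Y$ has $Y_{ij}=1$ for related pairs and $Y_{ij}=0$ otherwise. Clusters of size one and two are allowed, so $Y$ can be any symmetric 0/1 matrix with unit diagonal. The labels $\Omega_{ij}$, $i<j$, are independent, with law $\mu$ if $Y_{ij}=1$ and law $\nu$ otherwise. Both laws are known.

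Put $\sigma^2=1/\chi^2$ and $\tau=\sigma\sqrt n$. Fix constants $B>1$ and $\epsilon\in(0,1]$, and let $c_0$ be a large universal constant. We assume:

- **(A1)** $d\mu/d\nu\le B$.
- **(A2)** Each row of $Y$ has at most $D$ ones, where $\delta:=D/n\le(\log n)^{-c_0}$.
- **(A3)** $K\ge(1+\epsilon)\tau$.

A cluster is *large* if it has at least $K$ nodes. We may assume $K\le D$, since otherwise no cluster is large. Then
$$1/B\le\sigma^2\le\delta\tau,\qquad \sigma\sqrt D=\sqrt\delta\,\tau.\tag{3}$$

We use the weight function $w=\sigma^2\psi$, where $\psi=d\mu/d\nu-1$. It satisfies $\mathbb E_\nu w=0$, $\mathbb E_\mu w=1$ and $\mathrm{Var}_\nu w=\sigma^2$. Its values lie in an interval of length $B\sigma^2$.

We write $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The rows of $X$ indexed by $S$ form $X_S$, and $X_{SS'}$ is a block. Throughout, $n$ is sufficiently large, and $O(\cdot)$ may depend on the fixed constants.

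The notation $a\lesssim b$ means $a\le b\log^c n$ for a universal $c$ that does not depend on $c_0$. We choose $c_0$ so that every such factor is at most $\delta^{-1/100}$. "With high probability" (w.h.p.) means probability $1-n^{-\omega(1)}$, so polynomial union bounds are free. We work in real arithmetic and count eigendecompositions and convex quadratic programs as polynomial time.

### 2.1 Independent Copies

A *copy of strength $p$* is a symmetric matrix $W$ with unit diagonal and entries $W_{ij}=w(\omega_{ij})/p$. Here the $\omega_{ij}$, $i<j$, are independent with laws $\nu+pY_{ij}(\mu-\nu)$. Thus $\mathbb EW=Y$.

**Lemma 1.** *From $\Omega$ one can generate the following mutually independent copies:*

- *a main copy $W^{\rm m}$ of strength $p_{\rm m}=1-\epsilon/4$;*
- *a coarse copy $W^{\rm c}$ of strength $p_{\rm c}=\epsilon/(16B)$;*
- *$\lceil\log^3n\rceil$ light copies, each of strength $p_{\rm c}/\lceil\log^3n\rceil$.*

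*Proof.* List the strengths as $p_1,\dots,p_J$, with the main one last. Treat each pair separately, and generate its labels $\omega_1,\dots,\omega_J$ in order. Put
$$a_k=p_k\prod_{j<k}\bigl(1+p_j\psi(\omega_j)\bigr)\ge0.$$
Then $\sum_ka_k\le(p_{\rm m}+2p_{\rm c})e^{2Bp_{\rm c}}\le1$.

If the observed label is still unused at step $k$, use it as $\omega_k$ with probability $a_k/(1-\sum_{j<k}a_j)$. In all other cases draw $\omega_k$ from $\nu$. The joint density with respect to $\nu^{\otimes J}$ is $1$ for an unrelated pair. For a related pair it telescopes:
$$1+\sum_ka_k\psi(\omega_k)=\prod_k\bigl(1+p_k\psi(\omega_k)\bigr).\qquad\square$$

A *fresh* copy is a light copy not used before. The iterations of a loop share their fresh copies, so $O(\log^2n)$ of them will suffice.

### 2.2 Projected Gradient Descent

Let $\mathcal P$ be a polytope of matrices with entries in $[-2,2]$ and with $0\in\mathcal P$. Consider polynomially many constraints of the form $\|(X-A)_{SS'}\|\le R$, each with $R\ge1$.

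The routine **Fit** starts from $X=0$. While some constraint is violated by a factor greater than 2, it performs
$$X\leftarrow\Pi_{\mathcal P}\bigl(X-\nabla\mathcal L(X)\bigr),$$
where $\mathcal L$ is half the squared Frobenius distance to that constraint set. The gradient step clips the singular values of $(X-A)_{SS'}$ at $R$. The routine gives up after $4n^2$ steps. Its analysis is standard (Bauschke and Borwein, 1996).

**Lemma 2.** *If some $X^*\in\mathcal P$ satisfies all the constraints, then Fit succeeds. Its output satisfies $\|(X-X^*)_{SS'}\|\le3R$ for each constraint.*

*Proof.* The gradient step is the projection onto a convex set containing $X^*$, and it moves $X$ by more than $R\ge1$. It therefore lowers $\|X-X^*\|_F^2$ by more than 1. The projection onto $\mathcal P$ does not raise this quantity, which starts at no more than $4n^2$. The last claim is the triangle inequality. □

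Let $\mathcal X$ be the set of symmetric matrices in $[0,1]^{n\times n}$ with row sums at most $D$. Put
$$R(d)=(\sigma\sqrt d+\sigma^2)\log^6n.$$
Given a family $\mathcal S$ of sets, **BlockFit**$(\mathcal S)$ takes a fresh copy $W$ and imposes
$$\|(X-W)_{SS'}\|\le R(|S|+|S'|)\qquad\text{for all }S,S'\in\mathcal S.$$
It runs Fit over $\mathcal X\cap\{\|X\|_1\le T\}$ for $T=0,1,\dots,n^2$ and returns the first success.

### 2.3 Initialization and Full Algorithm

The algorithm begins with a coarse fit $X^0\in\mathcal X$. We write $M=Y-X^0$ for the unknown residual.

Given an $n\times n$ matrix $Q$, the routine **Probe**$(Q)$ estimates $MQM$. It returns the entrywise median of $(W-X^0)Q(W'-X^0)$ over $\lceil\log^2n\rceil$ pairs $W,W'$ of fresh copies.

Put $\tau_0=\tau/p_{\rm m}$ and $\theta_0=1+\epsilon/4$. Define the continuous filter $f:\mathbb R\to[0,1]$ by
$$f(x)=0\quad(x\le\theta_0+1/\theta_0),\qquad f(\theta+1/\theta)=\frac{\theta-\theta_0}{\theta^2-1}\quad(\theta\ge\theta_0).$$
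Finally, put $\eta=\delta^{1/7}$ and
$$\mathcal X(S)=\Bigl\{X\in[-\eta,1+\eta]^{S\times[n]}:\ \sum_u(X_{iu}-\eta)_+\le D\ \text{ for all }i\in S\Bigr\}.$$

**Algorithm 1**

*Input:* $\Omega,\mu,\nu,B,\epsilon,D$. *Output:* a matrix $\hat Y$ and a family of sets $\mathcal U$.

1. *Coarse fit.* Obtain $X^0$ by Fit over $\mathcal X$ with the constraint $\|X-W^{\rm c}\|\le3\tau/p_{\rm c}$.
2. *Filter.* Set $Q=\tau_0^{-1}f\bigl((W^{\rm m}-X^0)/\tau_0\bigr)$ and $\hat N=X^0+\mathrm{Probe}(Q)$.
3. *Merge.* For each $j\in[n]$ and each level $h=2^i\epsilon/64\le n$ with $i\ge0$, set $S_{j,h}=\{u:\hat N_{ju}\ge h\}$. Compute $X^1=\mathrm{BlockFit}(\{S_{j,h}\})$, and set $T_i=\{u:X^1_{iu}\ge1/2\}$ for $i\in[n]$.
4. *Expand.* Take fresh copies $W,W'$. For each $S\in\{T_1,\dots,T_n\}$:
   - Set $V=(W-X^0)_S$, $V'=(W'-X^0)_S$ and $G=VV'^\top$.
   - Let $G^\dagger$ be the pseudoinverse of $G$ after discarding singular values below $\delta^{1/3}\tau^2$.
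   - Set $\tilde Q=V'^\top G^\dagger$ and $\tilde N=(X^0+\mathrm{Probe}(\tilde Q))_S$, padding $\tilde Q$ with zero columns outside $S$.
   - Obtain $\tilde X$ by Fit over $\mathcal X(S)$ with the constraint $\|X-\tilde N\|\le\eta\tau$.
   - For each $i\in S$, add $\{u:\tilde X_{iu}\ge1/2\}$ to $\mathcal U$.
5. *Final fit.* Set $\hat Y=\mathrm{BlockFit}(\mathcal U)$.

The row constraints give $|T_i|\le2D$ for all $i$, and $|U|\le3D$ for all $U\in\mathcal U$.

## 3 Main Results

**Theorem 1.** *Assume (A1)–(A3). Algorithm 1 runs in polynomial time. W.h.p. it returns $\hat Y\in\mathcal X$ with $\|\hat Y\|_1\le\|Y\|_1$ and*
$$\frac1{|C|^2}\sum_{i,j\in C}\hat Y_{ij}\ \ge\ 1-\delta^{1/8}\qquad\text{for every large cluster }C.$$

Since $\|\hat Y\|_1\le\|Y\|_1$, the mass that $\hat Y$ puts on unrelated pairs is at most the mass it misses on related pairs. This gives the following.

**Corollary 1.** *If all clusters are large, then w.h.p. $\|\hat Y-Y\|_1\le2\delta^{1/8}\sum_a|C_a|^2$. This is $o(\|Y\|_1)$ whenever related pairs share $O(1)$ clusters on average.*

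Exact recovery needs a further condition. With weak labels, an outsider related to all but one member of $C$ cannot be told from a member. Call $C$ *$\rho$-separated* if each node outside $C$ is related to at most $\rho|C|$ of its members. Fix $\gamma\in(0,1)$, let $0<\rho\le1-\gamma$, and put
$$t=2+\left\lceil\frac{2\log(300D/(\gamma K))}{\log(1/\rho)}\right\rceil.$$

**Theorem 2.** *Assume (A1)–(A3). Algorithm 2 of Section 3.4 runs in time $\mathrm{poly}(n)(4D/K)^t$. W.h.p. it returns a list with two properties.*

1. *Every large $\rho$-separated cluster appears in the list exactly.*
2. *Every listed set $S$ has $|S|\ge K$. Each member is related to at least $0.99|S|$ nodes of $S$, and each non-member to at most $(1-\gamma/2)|S|$.*

The running time is always $n^{O(\log n)}$. It is polynomial if $D/K\le e^{O(\sqrt{\log n})}$ or $\rho\le(K/D)^{\Omega(1)}$.

**Corollary 2.** *Suppose also that each node lies in at most $s$ clusters, and that any two clusters share at most $K/(3s^2)$ nodes. Take $\gamma=1/2$ and $\rho=1/(3s)$. Then w.h.p. the list is exactly the family of large clusters. The running time is polynomial if $D\le(2s)^{O(1)}K$.*

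For the converse, fix $\pi\in(0,1/2]$ and an integer $q\ge2$. Independently give each node a color $z_i$, equal to $0$ with probability $1-\pi$ and otherwise uniform in $[q]$. The $q$ nonzero color classes are clusters, of expected size $K_0=\pi n/q$. Each pair containing a node of color 0 is a cluster of size two with probability $1/q$, independently. Singletons complete the cover. Put
$$\xi_{ij}=\mathbf 1[z_i\ne0,\ z_j\ne0]\,\bigl(\mathbf 1[z_i=z_j]-1/q\bigr).$$
A function of the labels has *coordinate degree* at most $d$ if it is a sum of square-integrable functions, each depending on at most $d$ labels.

**Theorem 3.** *Let $I=\chi^2q/(q-1)$. Suppose that $K_0^2I\le(1-\pi)^2n$ and $(d+1)^3I\le1/2$. Then every $F$ of coordinate degree at most $d$ satisfies*
$$(\mathbb E[F\xi_{12}])^2\le\frac{4I}{q-1}\,\mathbb E[F^2]\,\mathbb E[\xi_{12}^2].$$

To compare this with Theorem 1, take any labels with $\chi^2=n^{-c}$, where $0<c<1$. Choose $\pi$ small, and choose $q$ so that $K_0=(1-2\pi+o(1))\tau$. Then (A2) holds w.h.p. with $D=2n/q$. By Theorem 3, no function of degree at most $n^{c/3}/2$ has non-vanishing correlation with $\xi_{12}$.

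In contrast, suppose a matrix $\hat Y\in\mathcal X$ has the guarantee of Theorem 1 on the color classes. Averaged over pairs, it has $\mathbb E[\hat Y_{ij}\xi_{ij}]\ge(1-o(1))\pi^2/q$ and $\mathbb E\hat Y_{ij}^2=O(1/q)$. Its correlation is therefore bounded away from zero. In this sense, the factor $1+\epsilon$ in (A3) cannot be replaced by $1-\epsilon$.

### 3.1 Preliminary Lemmas

For the main or the coarse copy, of strength $p$, write $\Xi=p(W-Y)/\tau$ and $s_{ij}=\mathbb E\Xi_{ij}^2$. By (A1) and (3),
$$|\Xi_{ij}|\le b:=B\delta,\qquad s_{ij}\le B/n,\qquad s_{ij}=1/n\ \text{ if }Y_{ij}=0.\tag{4}$$
We use three published facts about symmetric matrices whose upper entries are independent, centered and bounded by $b$.

- If the variances are $O(1/n)$ with row sums at most $1+o(1)$, and $b\sqrt{\log n}\to0$, then the expected norm is at most $2+o(1)$ (Benaych-Georges et al., 2020).
- If the variances equal $1/n$ and $b\to0$, then the empirical spectral distribution converges in probability to the semicircle law (Bai and Silverstein, 2010).
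- A convex $O(1)$-Lipschitz function of the entries deviates from its median by $\zeta$ with probability at most $4e^{-\Omega(\zeta^2/b^2)}$ (Talagrand, 1996).

**Lemma 3.**

*(a) For each fixed $\zeta>0$, w.h.p. $\|\Xi\|\le2+\zeta$.*

*(b) Let $Z=W-Y$ for a light copy $W$. For fixed $S\subseteq[n]$ and $F\in\mathbb R^{n\times d}$ with $d\le n$, w.h.p. $\|Z_SF\|\le R(|S|+d)\|F\|$.*

*(c) For a family $\mathcal S$ of polynomial size, w.h.p. BlockFit returns $X\in\mathcal X$ with $\|X\|_1\le\|Y\|_1$ and*
$$\|(X-Y)_{SS'}\|\le3R(|S|+|S'|)\qquad\text{for all }S,S'\in\mathcal S.$$

*Proof.* Part (a) follows from the first and third facts.

For (b), write $Z_SF=\sum_{i<j}Z_{ij}(e_ie_j^\top+e_je_i^\top)_SF$. Each summand has norm $O(\sigma^2\log^3n)\|F\|$. The two variance matrices have norms at most $O(\sigma^2\log^6n)$ times $\|F\|_F^2\le d\|F\|^2$ and $|S|\|F\|^2$, respectively. Apply the matrix Bernstein inequality (Tropp, 2012) with failure probability $2ne^{-\log^2n}$.

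For (c), apply (b) with coordinate embeddings $F$. This shows that $Y$ satisfies all the constraints. By Lemma 2, the first success occurs at some $T\le\|Y\|_1$. The triangle inequality gives the bound. □

**Lemma 4.** *Suppose $X^0\in\mathcal X$, $\|Q\|\le\kappa/\tau$ and $\mathrm{rank}(Q)=O(nD/\tau^2)$. Then w.h.p.*
$$\|\mathrm{Probe}(Q)-MQM\|_\infty\lesssim\kappa\sqrt\delta.$$

*Proof.* The rows of $M$ have squared norm at most $2D$. For one pair of copies, the error in entry $(i,u)$ is
$$e_i^\top ZQMe_u+e_i^\top MQZ'e_u+e_i^\top ZQZ'e_u.$$
The vectors $Ze_i$ and $Z'e_u$ are independent, and have independent centered coordinates of variance $\lesssim\sigma^2$. The mean square error is therefore
$$\lesssim\sigma^2D\|Q\|^2+\sigma^4\|Q\|_F^2\lesssim\kappa^2\Bigl(\frac{\sigma^2D}{\tau^2}+\frac{\sigma^4nD}{\tau^4}\Bigr)=2\kappa^2\delta.$$
By Chebyshev's inequality, each estimate is within twice the root mean square error with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance w.h.p. □

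### 3.2 Initialization

The next lemma describes the filter on a signal whose spectrum is bounded but otherwise almost unrestricted. Put $g(\theta)=(\theta-\theta_0)/\theta^2$ for $\theta\ge\theta_0$, and $g(\theta)=0$ otherwise.

**Lemma 5.** *Fix $L\ge1$ and $\zeta>0$. Let $A$ be deterministic and symmetric, with $\|A\|\le L$ and $\|A\|_F^2=o(n)$. Let $H=A+\Xi$. For each deterministic unit vector $a$, w.h.p.*
$$|a^\top f(H)a-a^\top g(A)a|\le\zeta.$$

*Proof.* Let $m(z)$ be the Stieltjes transform of the semicircle law, so that $m+1/m=z$ and $m\sim1/z$ at infinity.

*The expected resolvent.* Fix $z$ with $\mathrm{Im}\,z\ge1$ and put $\mathcal G=(z-H)^{-1}$. Then $\|\mathcal G\|\le1$ and
$$(z-A)\mathcal G=I_n+\Xi\mathcal G.$$
Take real unit vectors $x,y$ and put $u=\mathcal Gy$. For a pair $i\ne j$, let $\mathcal G'$ and $u'$ be the same objects with $\Xi_{ij}=\Xi_{ji}$ set to zero. They are independent of $\Xi_{ij}$. The resolvent identity gives
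$$u_j=u'_j+\Xi_{ij}(\mathcal G'_{jj}u_i+\mathcal G'_{ji}u_j).$$
It also gives $\|\mathcal G-\mathcal G'\|\le b$ and $|u_i-u_i'|+|u_j-u_j'|\le2b(|u_i|+|u_j|)$.

Multiply the last display by $\Xi_{ij}$ and take expectations. The first term vanishes. In the second term, replace $u$ by $u'$, factor out $s_{ij}$ by independence, and remove the primes. This yields
$$\mathbb E[\Xi_{ij}u_j]=s_{ij}\,\mathbb E[\mathcal G_{jj}u_i+\mathcal G_{ji}u_j]+O\bigl(b\,s_{ij}\,\mathbb E(|u_i|+|u_j|)\bigr).$$
Now multiply by $x_i$ and sum over $i,j$. By (4) and Cauchy–Schwarz, the error terms total $O(b)$. The terms containing $\mathcal G_{ji}$ total at most $(B/n)\mathbb E\|\mathcal G\|_F\le B/\sqrt n$. For the remaining terms, uniformly in $i$,
$$\sum_js_{ij}\mathcal G_{jj}=n^{-1}\mathrm{tr}\,\mathcal G+O(\delta).$$

The expected squared Frobenius distance from $H$ to a Wigner matrix with all variances $1/n$ is $o(n)$. To see this, drop $A$ and replace the entries at related pairs by independent signs $\pm n^{-1/2}$. The semicircle law and the Hoffman–Wielandt inequality then give $n^{-1}\mathrm{tr}\,\mathcal G\to m(z)$ in probability.

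Hence $(z-m-A)\mathbb E\mathcal G=I_n+o(1)$ in operator norm. Since $z-m=1/m$ has imaginary part at least 1,
$$\|\mathbb E\mathcal G-(1/m-A)^{-1}\|\to0.\tag{5}$$

*The limiting measure.* The function $1/(z-\theta-m(z))$ is the Stieltjes transform of a probability measure $\Lambda_\theta$. This is the spectral measure at $e_1$ of the half-line Jacobi matrix with off-diagonal entries 1 and diagonal $(\theta,0,0,\dots)$.

Outside $[-2,2]$, this function is singular only where $1/m(z)=\theta$. Such a point exists exactly when $|\theta|>1$. It is a pole at $\theta+1/\theta$ with residue $1-\theta^{-2}$. Therefore $\int f\,d\Lambda_\theta=g(\theta)$.

Let $\Lambda$ be the spectral measure of $H$ at $a$. Let $\Lambda^*$ be the mixture of the $\Lambda_\theta$ over the spectral measure of $A$ at $a$. By (5), the Stieltjes transforms of $\mathbb E\Lambda$ and $\Lambda^*$ differ by $o(1)$. By Lemma 3(a), both measures live on $[-L-3,L+3]$, up to mass $o(1)$. Along any subsequence on which both converge weakly, their limits therefore agree. It follows that
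$$\mathbb E[a^\top f(H)a]-a^\top g(A)a\to0.$$

*Concentration.* For real $\lambda\ge L+4$, the function
$$\Xi\mapsto\max_{\|x\|\le1}\bigl[2a^\top x-x^\top(\lambda-A-\Xi)x\bigr]$$
is convex and $\sqrt2$-Lipschitz in the upper entries. When $\|\Xi\|\le3$, it equals $a^\top(\lambda-H)^{-1}a$. By Talagrand's inequality, this quantity is w.h.p. within any fixed distance of a deterministic number.

The functions $x\mapsto1/(\lambda-x)$, $\lambda\ge L+4$, span a dense subspace of $C[-L-3,L+3]$. Indeed, a signed measure annihilating them has all moments zero. Approximating $f$ by a fixed finite combination shows that $a^\top f(H)a$ concentrates in the same sense. Since $f$ is bounded, it concentrates around its mean. □

**Lemma 6.** *W.h.p., $\|M\|=O(\tau)$, and the symmetric matrix $N=X^0+MQM$ from Step 2 satisfies:*

1. $\|\hat N-N\|_\infty=o(1)$;
2. *$\|N-Y\|=O(\tau)$, and each row of $N$ has squared norm $O(D)$;*
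3. *$\mathbf 1_C^\top N\mathbf 1_C\ge\epsilon|C|^2/8$ for every large cluster $C$.*

*Proof.* Lemmas 2 and 3(a) give $\|M\|\le L\tau$ with $L=9/p_{\rm c}$. Condition on $X^0$ and put $A=M/\tau_0$. Then $Q=f(H)/\tau_0$ with $H=A+\Xi$. Moreover $\|A\|\le L$, and by (3),
$$\|A\|_F^2\le2nD/\tau^2\le2B\delta n=o(n).$$

Write $\theta_0+1/\theta_0=2+2c$ with $c>0$. W.h.p. $\|\Xi\|\le2+c$. By Weyl's inequality, the rank of $Q$ is then at most the number of eigenvalues of $A$ above $c$, which is $O(nD/\tau^2)$. Since $\|Q\|\le1/\tau$, Lemma 4 gives the first claim. The second follows from $\|QM\|=O(1)$ and the row bounds on $X^0$ and $M$.

For the third, let $k=|C|$ and $v=\mathbf 1_C/\sqrt k$. Apply Lemma 5 in the direction of $Av$, and use $Ag(A)A\succeq A-\theta_0I_n$:
$$\begin{aligned}
v^\top Nv&=v^\top X^0v+\tau_0(Av)^\top f(H)(Av)\\
&\ge v^\top X^0v+v^\top Mv-(\theta_0+L^2\zeta)\tau_0\\
&=k-(\theta_0+L^2\zeta)\tau_0.
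\end{aligned}$$
By (A3), $k\ge(1+\epsilon/2)\tau_0$, so $k-\theta_0\tau_0\ge\epsilon k/6$. Take $\zeta$ small. □

### 3.3 Proof of Theorem 1

The mass of $N$ on $C\times C$ may be carried by a few large entries, so that no single row meets much of $C$. However, rows with large entries have small level sets, and small blocks carry less noise. These two effects cancel in the next lemma.

**Lemma 7.** *W.h.p., every large cluster $C$ satisfies $|T_i\cap C|\gtrsim|C|$ for some $i$.*

*Proof.* Let $k=|C|$. By Lemma 6, the numbers $(N\mathbf 1_C)_u/k$, for $u\in C$, have mean at least $\epsilon/8$. Their mean square is at most $(1+\|N-Y\|/k)^2=O(1)$. By Cauchy–Schwarz, $\Omega(k)$ of them are at least $\epsilon/16$.

For each such $u$, we have $\sum_{j\in C}\hat N_{ju}\ge3\epsilon k/64$. Entries below $\epsilon/64$ contribute at most $\epsilon k/64$. Therefore
$$\sum_h2h\,\bigl|\{j\in C:u\in S_{j,h}\}\bigr|\ge\epsilon k/32.$$
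There are $O(\log n)$ levels. Applying the pigeonhole principle twice gives a single level $h$ and a set $C^\circ\subseteq C$, with $|C^\circ|\gtrsim k$, such that
$$\bigl|\{j\in C:u\in S_{j,h}\}\bigr|\gtrsim k/h\qquad\text{for all }u\in C^\circ.$$

Averaging over $j\in C$ shows that any subset containing at least half of $C^\circ$ meets some $S_{j,h}$ in $\gtrsim k/h$ nodes. Remove such intersections greedily until less than half of $C^\circ$ remains. This produces disjoint sets $P_1,P_2,\dots\subseteq C$. Each lies inside some $S_{j,h}$ and has size $\gtrsim k/h$. Their union $P$ has size $\gtrsim k$.

On $S_{j,h}$ we have $N_{ju}\ge h/2$, so Lemma 6 gives $|S_{j,h}|=O(D/h^2)$. Comparing this with $|P_1|\gtrsim k/h$ shows that $h\lesssim D/k$. Lemma 3(c) now gives, for all $l,l'$,
$$\frac{|\mathbf 1_{P_l}^\top(X^1-Y)\mathbf 1_{P_{l'}}|}{|P_l||P_{l'}|}\lesssim\frac{\sigma\sqrt D/h+\sigma^2}{k/h}\lesssim\frac{\sigma\sqrt D}{k}+\frac{\sigma^2D}{k^2}\le\sqrt\delta+\delta.$$

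Since $Y=1$ on $P\times P$, the average of $X^1$ there is $1-o(1)$. Some row $i$ thus has average at least $3/4$ on $P$. Its entries are at most 1, so $T_i$ contains at least half of $P$. □

Step 4 works on the block $S\times[n]$. The noise in this block still has norm of order $\tau$, but the noise in its Gram matrix is much smaller than $\tau^2$.

**Lemma 8.** *W.h.p., every large cluster $C$ satisfies $|C\setminus U|\lesssim\eta|C|$ for some $U\in\mathcal U$.*

*Proof.* Condition on Steps 1–3. Let $k=|C|$, and let $S=T_i$ be given by Lemma 7. Write $V=M_S+Z_S$ and $V'=M_S+Z'_S$.

Lemma 3(b) gives $\|V'\|\lesssim\tau$. Apply it again with $F=V'^\top$, which is independent of $Z$, and with $F=M_S^\top$. Since $R(4D)\lesssim\sqrt\delta\,\tau$,
$$\|G-M_SV'^\top\|\lesssim\sqrt\delta\,\tau^2,\qquad\|G-M_SM_S^\top\|\lesssim\sqrt\delta\,\tau^2.\tag{6}$$
By Weyl's inequality, the rank of $\tilde Q$ is at most the number of eigenvalues of $M_SM_S^\top$ above $\delta^{1/3}\tau^2/2$. As $\|M_S\|_F^2\le4D^2$,
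$$\mathrm{rank}(\tilde Q)\le\frac{8D^2}{\delta^{1/3}\tau^2}\le\frac{nD}{\tau^2},\qquad\|\tilde Q\|\lesssim\frac{1}{\delta^{1/3}\tau}.$$
By Lemma 4, the matrix $E=\tilde N-X^0_S-M_S\tilde QM_S$ satisfies $\|E\|_\infty\lesssim\delta^{1/6}$. Hence $\|E\|_\infty\le\eta$.

Let $\Pi=GG^\dagger$, which is an orthogonal projection. By (6),
$$\|M_S\tilde Q-\Pi\|\lesssim\delta^{1/6},$$
$$\|M_S-\Pi M_S\|^2\le\|G-\Pi G\|+\|G-M_SM_S^\top\|\le2\delta^{1/3}\tau^2.$$
Together these give $\|M_S\tilde QM_S-M_S\|\lesssim\delta^{1/6}\tau$, so $\|\tilde N-(Y_S+E)\|\le\eta\tau$.

The matrix $Y_S+E$ lies in $\mathcal X(S)$. Lemma 2 therefore gives
$$\|\tilde X-Y_S-E\|\le3\eta\tau.$$
It follows that the average of $\tilde X$ on $(S\cap C)\times C$ is at least
$$1-\eta-\frac{3\eta\tau}{\sqrt{|S\cap C|\,k}}.$$
Since $|S\cap C|\gtrsim k\ge\tau$, some row $j\in S\cap C$ has $\sum_{u\in C}(1+\eta-\tilde X_{ju})\lesssim\eta k$. Every term is nonnegative, and each $u$ with $\tilde X_{ju}<1/2$ contributes at least $1/2$. The set added to $\mathcal U$ for this row has the stated property. □

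We now finish the proof. Let $C$ be large, take $U$ from Lemma 8, and put $C'=C\cap U$. Lemma 3(c) gives $\hat Y\in\mathcal X$, $\|\hat Y\|_1\le\|Y\|_1$ and
$$\|(\hat Y-Y)_{UU}\|\le3R(6D)\lesssim\sqrt\delta\,\tau.\tag{7}$$
As $\hat Y$ is entrywise nonnegative,
$$\mathbf 1_C^\top\hat Y\mathbf 1_C\ge\mathbf 1_{C'}^\top\hat Y\mathbf 1_{C'}\ge|C'|^2-3R(6D)|C'|\ge(1-\delta^{1/8})|C|^2.$$
The algorithm makes polynomially many calls to Fit and Probe, each of polynomial cost. □

### 3.4 Proof of Theorem 2

**Algorithm 2**

Run Algorithm 1 and take fresh copies $W,W'$. For each nonempty $U\in\mathcal U$, repeat the following $\lceil n(4D/K)^t\rceil$ times.

1. Draw $j_1,\dots,j_t$ independently and uniformly from $U$. Put $x_u=\prod_l\hat Y_{j_lu}$ for $u\in U$, and $S=\{u\in U:x_u\ge1/2\}$.
2. Put $S'=\{u\in[n]:(W\mathbf 1_S)_u\ge(1-\gamma/2)|S|\}$.
3. List $S'$ if $|S'|\ge K$ and the ratio $(W'\mathbf 1_{S'})_u/|S'|$ is at least $0.995$ on $S'$ and at most $1-3\gamma/4$ off $S'$.

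Since $t=O(\log n)$, there are $e^{O(\log^2n)}$ trials. The sets $S$ are independent of $W$, and the sets $S'$ are independent of $W'$. Apply Bernstein's inequality with failure probability $e^{-\log^3n}$, and use (3). W.h.p., all the sets $S$ of size at least $K/2$ satisfy
$$\|(W-Y)\mathbf 1_S\|_\infty\lesssim\sigma\sqrt{|S|}+\sigma^2\lesssim\sqrt\delta\,|S|.\tag{8}$$
The same holds for $W'$ and the sets $S'$. This proves the second property. It also shows that a large separated cluster passes Step 3 whenever it appears as $S'$.

Let $C$ be such a cluster, with $k=|C|$. Take $U$ and $C'$ as in Section 3.3, so that $|C'|=(1-o(1))k$. All $t$ seeds fall in $C'$ with probability at least $(K/(4D))^t$. Condition on this event.

Put $\hat y=\hat Y\mathbf 1_{C'}/|C'|$ and $y=Y\mathbf 1_{C'}/|C'|$. Then $\mathbb Ex_u=\hat y_u^t$, and (7) gives
$$\sum_{u\in U}(\hat y_u-y_u)^2\lesssim\delta k.$$
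We split $\mathbb E\|x-\mathbf 1_{C'}\|_1$ into three parts.

- Nodes of $C'$ have $y_u=1$. They contribute at most $t\sum_{u\in C'}|\hat y_u-y_u|=o(k)$.
- Outsiders with $\hat y_u\le\sqrt\rho$ contribute at most $3D\rho^{t/2}\le\gamma k/100$.
- Every other outsider has $y_u\le(1+o(1))\rho\le(1-\gamma/3)\hat y_u$. Hence $\hat y_u^t\le\hat y_u^2\le9(\hat y_u-y_u)^2/\gamma^2$, and these nodes contribute $o(k)$.

We have $|S\triangle C'|\le2\|x-\mathbf 1_{C'}\|_1$. By Markov's inequality, $|S\triangle C|\le\gamma k/8$ with conditional probability at least $1/2$. So w.h.p. some trial produces such an $S$.

The quantity $(Y\mathbf 1_C)_u-(1-\gamma/2)|C|$ equals $\gamma k/2$ on $C$ and is at most $-\gamma k/2$ off $C$. Replacing $C$ by $S$ changes it by at most $\gamma k/8$. By (8), replacing $Y$ by $W$ then changes it by $o(k)$. Hence $S'=C$. □

*Proof of Corollary 2.* A node outside a cluster is related to at most $K/(3s)$ of its members. Every large cluster is therefore $\rho$-separated and is listed.

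Conversely, let $S$ be listed. Considering the clusters of any one member, we find a cluster $C$ with $|C\cap S|\ge0.99|S|/s$. Each node of $S\setminus C$ is then unrelated to at least half of $C\cap S$. Each node of $C\cap S$ is unrelated to at most $0.01|S|$ nodes of $S$. Counting these pairs in two ways gives $|S\setminus C|\le0.02|S|$.

Every node of $C$ is thus related to at least $0.98|S|$ nodes of $S$, which forces $C\subseteq S$. A node of $S\setminus C$ would be related to at most $K/3+0.02|S|<0.99|S|$ nodes of $S$. So $S=C$. □

### 3.5 Proof of Theorem 3

Put $\bar\nu=\mu/q+(1-1/q)\nu$ and $\phi=d(\mu-\nu)/d\bar\nu$. Then $\int\phi\,d\bar\nu=0$ and $\int\phi^2d\bar\nu\le I$. Given $z$, the labels are independent, with densities $1+\xi_e\phi$ with respect to $\bar\nu$.

For an edge set $\alpha$ with vertex set $V(\alpha)$, write
$$\xi^\alpha=\prod_{e\in\alpha}\xi_e,\qquad\phi^\alpha=\prod_{e\in\alpha}\phi(\Omega_e),\qquad c(\alpha)=\mathbb E[\xi_{12}\xi^\alpha].$$
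Let $\alpha^+$ be the multigraph obtained by adding an extra edge $\{1,2\}$. On each of its edges, expand
$$\mathbf 1[z_i=z_j]-\frac1q=\frac1q\sum_{a=1}^{q-1}\omega^{a(z_i-z_j)},$$
where $\omega$ is a primitive $q$-th root of unity. Averaging over the colors gives
$$c(\alpha)=\pi^{|V(\alpha^+)|}\,q^{-|\alpha|-1}\cdot\#\{\text{nowhere-zero }\mathbb Z_q\text{-flows on }\alpha^+\}.$$
So $c(\alpha)=0$ if $\alpha^+$ has a bridge. If $\alpha^+$ is connected with $v$ vertices, it has $q^{|\alpha|+2-v}$ flows in total, and hence
$$0\le c(\alpha)\le\pi^vq^{1-v}.\tag{9}$$

Define the certificate
$$\Gamma=\sum_\alpha\frac{c(\alpha)}{(1-\pi)^{|V(\alpha)|}}\,\mathbf 1[z=0\text{ on }V(\alpha)]\,\phi^\alpha.$$
The sum is over connected $\alpha$ with at most $d$ edges and with $1,2\in V(\alpha)$. We claim that $\mathbb E[F\Gamma]=\mathbb E[F\xi_{12}]$.

Let $\hat F(\beta)$ be the integral of $F\phi^\beta$ when all labels are independent with law $\bar\nu$. It vanishes for $|\beta|>d$. Expanding the density gives
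$$\mathbb E[F\xi_{12}]=\sum_\beta\hat F(\beta)c(\beta).$$
When $z=0$ on $V(\alpha)$, every $\xi_e$ with $e$ touching $V(\alpha)$ vanishes. The same expansion therefore gives
$$\mathbb E[F\Gamma]=\sum_\alpha\ \sum_{\beta':\,V(\beta')\cap V(\alpha)=\emptyset}\hat F(\alpha\cup\beta')\,c(\alpha)\,\mathbb E\xi^{\beta'}.$$
By independence, $c(\alpha)\mathbb E\xi^{\beta'}=c(\alpha\cup\beta')$. Each $\beta$ with at most $d$ edges and a component containing both 1 and 2 appears exactly once. For any other $\beta$ with at most $d$ edges, the extra edge is a bridge, so $c(\beta)=0$. This proves the claim.

The terms of $\Gamma$ are orthogonal. In the product of two distinct terms, some edge occurs only once. Its label has conditional law $\bar\nu$, so its factor has mean zero. Thus
$$\mathbb E\Gamma^2\le\sum_\alpha c(\alpha)^2(1-\pi)^{-|V(\alpha)|}I^{|\alpha|}.$$

Suppose $\alpha$ has $v\le d+1$ vertices and $v-1+j$ edges, and $\alpha^+$ is bridgeless. Then $\alpha^+$ is built from a cycle through the extra edge by adding $j$ ears, which may be open or closed. It is determined by the other $v-2$ vertices in order of appearance, together with the endpoints and length of each ear. There are therefore at most $n^{v-2}v^{3j}$ such $\alpha$. By (9) and $v^3I\le1/2$,
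$$\begin{aligned}
\mathbb E\Gamma^2&\le\sum_{v=2}^{d+1}\sum_{j\ge0}n^{v-2}v^{3j}\,\frac{\pi^{2v}q^{2-2v}}{(1-\pi)^v}\,I^{v-1+j}\\
&\le\frac{2\pi^4I}{q^2(1-\pi)^2}\sum_{v\ge2}\Bigl(\frac{K_0^2I}{(1-\pi)n}\Bigr)^{v-2}\le\frac{2\pi^3I}{q^2(1-\pi)^2}\le\frac{4\pi^2I}{q^2}.
\end{aligned}$$
Since $\mathbb E\xi_{12}^2=\pi^2(q-1)/q^2$, the Cauchy–Schwarz inequality applied to $\mathbb E[F\Gamma]$ completes the proof. □

## 4 Discussion and Future Work

Under (A1) and (A2), every overlap pattern can be handled down to the Kesten–Stigum threshold. The converse is a worst-case statement about a restricted class of estimators, and it is informative only for weak labels. Particular patterns can be easier. For example, a single hidden cluster can be found with a factor $e$ less signal (Deshpande and Montanari, 2015).

Some condition like (A2) is needed for the constant 1. Suppose each pair is additionally related with probability $1/2$. This replaces $\nu$ by $(\mu+\nu)/2$, which at least halves $\chi^2$, so Theorem 3 then applies up to $K^2\chi^2\approx2n$. We do not know the sharp threshold when $D$ is proportional to $n$, or whether $D=o(n)$ suffices in Theorem 1. Unbounded likelihood ratios and unknown label laws are also open.

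Finally, our polynomial running time has a large exponent, and we have not tested the algorithm empirically. A factorized method that reaches the same threshold at the speed achieved by Lim and Calvez (2018) would be of practical interest.
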